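\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsfonts,mathrsfs,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\def\1{\mathbf{1}}
\def\bS{\mathbb{S}}
\def\G{\mathscr{G}}
\def\W{\mathscr{W}}
\def\M{\mathcal{M}}
\def\Q{\mathcal{Q}}
\def\Ps{\mathcal{P}^*}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\prob}{\mathsf{Pr}}

\begin{document}
\title{On Feedback, Equipartitions and Infinite Flow\\
in Independent Random Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study products of independent random stochastic matrices whose
distributions may change with time. The infinite flow theorem of Touri and
Nedi\'c states that ergodicity and infinite flow, of the model and of its
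expectation, are all equivalent if the expected matrices share a steady state
$\pi>0$ and every agent has weak feedback. We determine exactly which agents
need feedback. Consider all independent models with a given steady state
$\pi>0$ and with weak feedback on a given set $L$ of agents. The infinite flow
theorem holds for this class if and only if distinct sets of agents outside
$L$ have distinct $\pi$-weights. For almost every $\pi$, therefore, no feedback
is needed. Ergodicity is equivalent to ergodicity of the expected model
throughout the class if and only if $L$ is nonempty or the agents cannot be
split into two or more groups of equal weight. Ergodicity in the class can be
characterized by the divergence of nonnegative series of one-step expectations
if and only if $L$ is nonempty or there is at most one such split for each
number of groups. For models that are doubly stochastic in expectation, with no
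feedback assumed, this means that the number of agents is prime. We also give
an exact ergodicity criterion that assumes only independence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many distributed algorithms let each agent replace its value, again and again,
by a random convex combination of the values in the network. The agents reach
agreement from every initial time and state exactly when the underlying chain
of stochastic matrices is ergodic. Convergence proofs usually assume some form
of feedback, for instance that each agent keeps a fixed share of its own value.
This excludes agents that copy, forward or exchange values.

The infinite flow theorem of Touri and Nedi\'c \cite[Theorem~7]{TN11} is a
result of this kind. It concerns independent models with a common steady state
$\pi>0$ in expectation and with weak feedback at every agent. For these models,
it shows the equivalence of ergodicity, infinite flow, infinite flow of the
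expected model, and ergodicity of the expected model. In this paper, we show
that the need for feedback comes only from coincidences among the subset sums
of $\pi$, and we identify the coincidences that matter.

We first sample a random map from each matrix and use these maps to assign an
integer rank to the model. The model is ergodic exactly when its rank is one.
We then show that, if the expected model is ergodic and the rank is $\rho$, the
agents separate into $\rho$ moving groups of asymptotically equal weight. Next,
a martingale bounds the flow between the groups, as well as the number of times
that an agent with feedback changes its group. Three counterexamples show that
the resulting conditions are the best possible. The outcome is our central
result, Theorem~\ref{thm:main}.

Let $\M(\pi,L)$ be the class of independent models with common steady state
$\pi>0$ in expectation and weak feedback at the agents of a set $L$. Our
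contributions are as follows:
1) the infinite flow theorem holds on $\M(\pi,L)$ if and only if distinct sets
of agents outside $L$ have distinct weights, the original theorem being the
case where $L$ contains all agents;
2) ergodicity of the model and of its expectation are equivalent on $\M(\pi,L)$
if and only if $L\ne\emptyset$ or $\pi$ has no equipartition, that is, no
partition into two or more blocks of equal weight;
3) ergodicity on $\M(\pi,L)$ is characterized by a family of divergent series,
in the sense of Definition~\ref{def:series}, if and only if $L\ne\emptyset$ or
$\pi$ has at most one equipartition with any given number of blocks, and in
these cases we give the series;
4) for every independent model, with no steady state or feedback assumed, we
reduce ergodicity to that of the expected model together with a deterministic
condition on equipartitions (Theorem~\ref{thm:general}).

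For i.i.d.\ models with positive diagonals, the reduction to the expected matrix
is due to Tahbaz-Salehi and Jadbabaie \cite{TJ08}. The infinite flow theorem was
extended to several clusters in \cite{TN12a}. Its most general published form
known to us is \cite[Theorem~4]{TN14}, which treats adapted chains in the class
$\Ps$, where the steady state may vary in time but stays bounded away from zero.
That result still requires weak feedback at every agent, and the related results
in \cite{TL14,PFT22} use a lower bound on all diagonal entries. Our
Theorem~\ref{thm:static} weakens the feedback assumption of \cite{TN14} for
independent chains. We do not treat dependent chains. Without feedback,
ergodicity has been characterized by flows across moving cuts for deterministic
doubly stochastic chains \cite{TN12b} and, by Bolouki and Malham\'e
\cite[Corollary~2]{BM16}, for deterministic chains in $\Ps$. These results
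cannot simply be applied to sample paths, since the realizations of a model with
a positive steady state in expectation need not lie in $\Ps$.
Theorem~\ref{thm:jet} extends the latter result to independent random models.

Equipartitions originate in Friedman's work on road coloring \cite{Fr90}. Gusev
and Pribavkina \cite{GP15} showed that they determine which stationary
distributions admit a non-synchronizing automaton. For i.i.d.\ random maps that
couple an irreducible Markov chain, the coalescence classes studied in
\cite{GH25} have equal stationary mass; see \cite[Theorem~4.2]{Coal26}, which
credits Chemnitz, Engel and Olic\'on-M\'endez. Thus, for i.i.d.\ models with
$\pi>0$, our Theorem~\ref{thm:equi} and the case $L=\emptyset$ of contribution~2
are essentially known. Those arguments use a fixed semigroup of maps or a
time-invariant law, and neither is available here. The random maps that we use
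are the random adaptation dynamics of Parasnis, Verma, Franceschetti and Touri
\cite{PVFT22}. The martingale is the standard one for voter models, as in
\cite{HP01}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:rank}
introduces the rank. Section~\ref{sec:equi} proves the equipartition theorem,
the general criterion and a rate estimate. Section~\ref{sec:flow} treats flows
and feedback, and it ends with the central result and two applications.
Section~\ref{sec:conclusion} contains closing remarks.

\medskip
\noindent{\bf Notation and Basic Terminology.}
There are $m\ge2$ agents, indexed by $[m]=\{1,\ldots,m\}$. A set $S\subseteq[m]$
has complement $\bar S$ and indicator vector $\1_S$. It is \emph{nontrivial} if
$S$ and $\bar S$ are both nonempty. The unit vectors are $e_i$, and $e$ is the
vector of ones. The Euclidean norm is $\|\cdot\|$, and
$d(x)=\max_ix_i-\min_ix_i$. For a stochastic vector $\pi$, the \emph{weight} of
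$S$ is $\pi_S=\sum_{i\in S}\pi_i$. The set of $m\times m$ row-stochastic
matrices is $\bS^m$, and $A^i$ is the $i$th column of $A$. Partitions are
unordered and have nonempty blocks, which we number only for convenience.
``Almost surely'' is shortened to a.s.

\section{Problem Formulation and Terminology}\label{sec:problem}

An \emph{independent model} is a sequence $\{W(k)\}_{k\ge0}$ of independent
random matrices in $\bS^m$. It drives the system $x(k+1)=W(k)x(k)$.
Deterministic chains are included as a special case. The \emph{expected model}
consists of the matrices $\bar W(k)=\EXP{W(k)}$. For $k\ge t$, let
\[
\Phi(k,t)=W(k-1)\cdots W(t),\qquad
\bar\Phi(k,t)=\EXP{\Phi(k,t)}=\bar W(k-1)\cdots\bar W(t),
\]
where an empty product is the identity $I$. For $A\in\bS^m$ and
$S,T\subseteq[m]$, define the flow
\begin{equation}\label{eqn:flow}
A_{T,S}=\sum_{i\in T,\,j\notin S}A_{ij}+\sum_{i\notin T,\,j\in S}A_{ij}
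=\|A\1_S-\1_T\|_1 .
\end{equation}

\begin{definition}
A deterministic chain $\{A(k)\}$ is \emph{ergodic} if, for each $t$, the product
$A(k)\cdots A(t)$ converges to a matrix with equal rows. It has \emph{infinite
flow} \cite{TN11} if $\sum_kA_{S,S}(k)=\infty$ for each nontrivial $S$. It has
\emph{infinite jet-flow} \cite{BM16} if $\sum_kA_{S(k+1),S(k)}(k)=\infty$ for
each sequence $\{S(k)\}$ of nontrivial sets. A random model has one of these
properties if almost every realization has it.
\end{definition}

Infinite jet-flow is a measurable event: by compactness, it says that the
minimum of the $n$th partial sum over all sequences tends to infinity with $n$.
A stochastic matrix cannot raise the largest entry of a vector or lower the
smallest one. Hence a realization is ergodic if and only if
$d(\Phi(k,t)x)\to0$ as $k\to\infty$, for all $t$ and $x$.

We will compare the following statements.
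\begin{enumerate}
\item[(a)] $\{W(k)\}$ is ergodic.
\item[(b)] $\{W(k)\}$ has infinite flow.
\item[(c)] $\{\bar W(k)\}$ has infinite flow.
\item[(d)] $\{\bar W(k)\}$ is ergodic.
\end{enumerate}

\begin{definition}
An \emph{absolute probability sequence} of the model is a sequence of
deterministic stochastic vectors with $\pi(k+1)^T\bar W(k)=\pi(k)^T$ for all
$k$. The model is in \emph{class $\Ps$} \cite{TN14} if it has such a sequence
with $\pi_i(k)\ge p^*>0$ for all $i$ and $k$. If the sequence is constant, its
value $\pi$ is a \emph{common steady state in expectation}.
\end{definition}

Every deterministic chain in $\bS^m$, and hence every model, has an absolute
probability sequence \cite{Kol36}. We always fix one. For a model in $\Ps$, we
fix one that is bounded below by $p^*>0$.

\begin{definition}
The model has \emph{weak feedback at agent $i$} if, for some $\gamma>0$,
\[
\EXP{W^i(k)^TW^j(k)}\ge\gamma\,\bar W_{ij}(k)
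\qquad\text{for all $j\ne i$ and $k\ge0$}.
\]
For a stochastic vector $\pi>0$ and $L\subseteq[m]$, the class $\M(\pi,L)$
consists of all independent models with common steady state $\pi$ in expectation
and weak feedback at each agent of $L$.
\end{definition}

For example, weak feedback at $i$ holds if $W_{ii}(k)\ge\gamma$ a.s.\ for all
$k$. The weak feedback property of \cite{TN11} has $\bar W_{ij}(k)+\bar W_{ji}(k)$
on the right-hand side and is imposed on all pairs $i\neq j$. Up to a factor of
two in $\gamma$, it is weak feedback at every agent. So the infinite flow theorem
says that (a)--(d) are equivalent on $\M(\pi,[m])$. Feedback cannot always be
omitted.

\begin{example}
Let $m=2$. The chain that swaps the two values at every step satisfies (b) and
(c), but not (a) or (d). The model that swaps them independently with
probability $\frac12$, and otherwise does nothing, satisfies (b), (c) and (d),
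but not (a). Both have $\pi=(\frac12,\frac12)^T$. $\square$
\end{example}

The equal weights in this example suggest the next notion.

\begin{definition}
For $r\ge2$, an \emph{$r$-equipartition} of a stochastic vector $\pi$ is a
partition $P=\{P_1,\ldots,P_r\}$ of $[m]$ with $\pi_{P_a}=1/r$ for all $a$. An
\emph{equipartition} is an $r$-equipartition for some $r\ge2$.
\end{definition}

When (c) does not characterize ergodicity, one may look for other series that
do. We allow a very wide choice.

\begin{definition}\label{def:series}
A \emph{test} is a sequence $\{c_k\}$ of Borel functions
$c_k:\bS^m\to[0,\infty]$. A class of models has a \emph{series criterion} if
there is a family of tests, of any cardinality, such that a model in the class
is ergodic if and only if $\sum_k\EXP{c_k(W(k))}=\infty$ for every test in the
family.
\end{definition}

Infinite flow and infinite jet-flow of the expected model are conditions of this
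form, because $A_{T,S}$ is linear in $A$.

\section{Random Maps, Rank and Ergodicity}\label{sec:rank}

This section collects the facts that hold for all independent models.

\subsection{Basic Relations}

The following facts are known; see \cite{TN11,BM16}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] An ergodic deterministic chain has infinite jet-flow, and hence
infinite flow.
\item[(ii)] If an independent model is ergodic, then so is its expected model.
\item[(iii)] If the expected model is ergodic, then
$\lim_{n\to\infty}\bar\Phi(n,k)=e\pi(k)^T$ for all $k$.
\item[(iv)] Let $X_k\ge0$ be independent and uniformly bounded. Then
$\sum_kX_k$ is a.s.\ infinite if $\sum_k\EXP{X_k}=\infty$, and a.s.\ finite
otherwise.
\end{enumerate}
In particular, (a)$\Rightarrow$(d)$\Rightarrow$(c)$\Leftrightarrow$(b) for every
independent model.
\end{lemma}

\begin{proof}
(i) Suppose that the sets $S(k)$ are nontrivial and that
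$\sum_{k\ge t}A_{S(k+1),S(k)}(k)\le\frac14$ for some $t$. Stochastic matrices do
not increase the maximum norm. By \eqref{eqn:flow} and telescoping,
$\|A(k-1)\cdots A(t)\1_{S(t)}-\1_{S(k)}\|_\infty\le\frac14$. Thus
$d(A(k-1)\cdots A(t)\1_{S(t)})\ge\frac12$ for all $k\ge t$, and the chain is not
ergodic. Part (ii) follows by bounded convergence. Part (iii) follows by letting
$n\to\infty$ in $\pi(n)^T\bar\Phi(n,k)=\pi(k)^T$. Part (iv) is a standard
consequence of the three-series theorem \cite{Dur}.
\end{proof}

\subsection{Rank of a Model}

Let $\W$ be the $\sigma$-algebra generated by the whole model. On an enlarged
probability space, take independent variables $\xi_i(k)$, uniform on $(0,1)$ and
independent of $\W$. Define $F_k:[m]\to[m]$ by letting $F_k(i)$ be the least $j$
with $\sum_{\ell\le j}W_{i\ell}(k)\ge\xi_i(k)$. Given $\W$, the variables
$F_k(i)$ are independent, and $F_k(i)=j$ with probability $W_{ij}(k)$. The pairs
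$(W(k),F_k)$ are independent over $k$. Let $\G_k$ be generated by the pairs with
index less than $k$, and set
\[
G_{t,k}=F_t\circ F_{t+1}\circ\cdots\circ F_{k-1},
\]
with $G_{t,t}$ the identity. Then
\begin{equation}\label{eqn:dual}
\prob(G_{t,k}(i)=j\mid\W)=\Phi_{ij}(k,t).
\end{equation}
Hence $[\Phi(k,t)x]_i=\EXP{x_{G_{t,k}(i)}\mid\W}$, which gives
\begin{equation}\label{eqn:couple}
d(\Phi(k,t)x)\le d(x)\,\prob(G_{t,k}\text{ is not constant}\mid\W).
\end{equation}

The images $G_{t,k}([m])$ decrease in $k$. For large $k$, they equal a nonempty
random set $R_t$, which depends only on $F_t,F_{t+1},\ldots$. Since
$G_{t,k}=G_{t,n}\circ G_{n,k}$, we have
\begin{equation}\label{eqn:image}
R_t=G_{t,n}(R_n)\qquad\text{for $n\ge t$}.
\end{equation}
Thus $|R_t|$ is nondecreasing in $t$. By Kolmogorov's 0-1 law, its limit is
a.s.\ equal to a constant $\rho\in[m]$, which we call the \emph{rank} of the
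model. Almost surely, $|R_t|\le\rho$ for all $t$, with equality for all large
$t$.

For deterministic chains, the next lemma is \cite[Theorem~1]{PVFT22}. We apply
the same argument conditionally on $\W$.

\begin{lemma}\label{lem:rank}
An independent model is ergodic if and only if its rank is one.
\end{lemma}

\begin{proof}
If $\rho=1$, the right-hand side of \eqref{eqn:couple} tends to zero a.s., so the
model is ergodic.

For the converse, we first show that, for all $S\subseteq[m]$ and $\ell\in[m]$,
\begin{equation}\label{eqn:prod}
\prob(G_{t,k}(i)=\ell\text{ for all }i\in S\mid\W)
\ge\prod_{i\in S}\Phi_{i\ell}(k,t).
\end{equation}
This is an equality for $k=t$. Suppose that it holds for $k$. Since
$G_{t,k+1}=G_{t,k}\circ F_k$, conditioning on $F_k$ bounds the probability for
$k+1$ from below by
\[
\EXP{\prod_{j\in F_k(S)}\Phi_{j\ell}(k,t)\,\Big|\,\W}
\ge\EXP{\prod_{i\in S}\Phi_{F_k(i)\,\ell}(k,t)\,\Big|\,\W}
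=\prod_{i\in S}\Phi_{i\ell}(k+1,t).
\]
The inequality holds because all factors lie in $[0,1]$. This proves
\eqref{eqn:prod}.

Now fix an ergodic realization of the model. There are times $t_0<t_1<\cdots$
such that each $\Phi(t_{q+1},t_q)$ has a column with all entries at least
$1/(2m)$. Given this realization, the maps $G_{t_q,t_{q+1}}$ are independent. By
\eqref{eqn:prod}, each is constant with probability at least $(2m)^{-m}$. So
infinitely many of them are constant a.s., and then $|R_t|=1$ for every $t$.
\end{proof}

\section{Model with Ergodic Expected Chain}\label{sec:equi}

We now describe how a model can fail to be ergodic when its expected model is
ergodic. Neither feedback nor a lower bound on $\pi(k)$ is assumed in this
section.

\subsection{Equipartition Property}

\begin{theorem}\label{thm:equi} (Equipartition Theorem)
Let an independent model have rank $\rho$ and an ergodic expected model. Then,
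almost surely, the following holds for all sufficiently large $t$. The $\rho$
sets $S_j(k)=G_{t,k}^{-1}(j)$, $j\in R_t$, partition $[m]$ for all large $k$, and
\[
\lim_{k\to\infty}\pi_{S_j(k)}(k)=\frac1\rho\qquad\text{for every $j\in R_t$}.
\]
\end{theorem}

\begin{proof}
Fix $k$ and a deterministic set $S$. For $n\ge k$, the set $R_n$ is independent
of $G_{k,n}$ and has at most $\rho$ elements a.s. By \eqref{eqn:image},
\eqref{eqn:dual} and the union bound,
\[
\prob(R_k\cap S\ne\emptyset)
\le\sum_{i=1}^m\prob(i\in R_n)\,\prob(G_{k,n}(i)\in S)
\le\rho\,\max_i\,[\bar\Phi(n,k)\1_S]_i .
\]
Letting $n\to\infty$ and using Lemma~\ref{lem:basic}(iii), we obtain
\begin{equation}\label{eqn:survive}
\prob(R_k\cap S\ne\emptyset)\le\rho\,\pi_S(k).
\end{equation}

Next, fix $t$ and $j\in[m]$, and let $S_j(k)=G_{t,k}^{-1}(j)$. By
\eqref{eqn:image}, we have $j\in R_t$ exactly when $R_k$ meets $S_j(k)$. The set
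$S_j(k)$ is $\G_k$-measurable, while $R_k$ is independent of $\G_k$. Hence
\eqref{eqn:survive} yields
\[
\prob(j\in R_t\mid\G_k)\le\rho\,\pi_{S_j(k)}(k).
\]
By L\'evy's 0-1 law \cite{Dur}, the left-hand side converges a.s.\ to the
indicator of $\{j\in R_t\}$. Therefore, almost surely,
\[
\liminf_{k\to\infty}\pi_{S_j(k)}(k)\ge\frac1\rho
\qquad\text{for all $t$ and all $j\in R_t$}.
\]
For large $t$, there are exactly $\rho$ indices $j\in R_t$. Their sets $S_j(k)$
are disjoint, so their weights sum to at most one. Each weight must then tend to
$1/\rho$. The sets partition $[m]$ as soon as $G_{t,k}([m])=R_t$.
\end{proof}

\subsection{Criterion for General Independent Models}

Call an integer $r\ge2$ \emph{critical} if every limit point of $\{\pi(k)\}$ has
an $r$-equipartition. For critical $r$, let $\Q_r$ be the finite set of all
$r$-equipartitions of these limit points. Define deterministic matrices
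$K^{(r)}(k)$, indexed by $\Q_r$, by
\[
K^{(r)}_{QP}(k)=\EXP{\sum_{\sigma}\ \prod_{a=1}^r\ \prod_{i\in Q_a}\
\sum_{j\in P_{\sigma(a)}}W_{ij}(k)},
\]
where $\sigma$ runs over the permutations of $\{1,\ldots,r\}$.

\begin{theorem}\label{thm:general}
An independent model is ergodic if and only if its expected model is ergodic and
\begin{equation}\label{eqn:K}
\lim_{k\to\infty}K^{(r)}(k)\cdots K^{(r)}(t)=0
\qquad\text{for every critical $r$ and every $t\ge0$}.
\end{equation}
\end{theorem}

\begin{proof}
For a map $f$ and a partition $P$, let $f^{-1}P$ be the collection of preimages
of the blocks of $P$. For $P,Q\in\Q_r$, we have $F_k^{-1}P=Q$ exactly when some
permutation $\sigma$ satisfies $F_k(Q_a)\subseteq P_{\sigma(a)}$ for all $a$.
Such a $\sigma$ is unique, so $K^{(r)}_{QP}(k)=\prob(F_k^{-1}P=Q)$. By
independence, the sum of column $P$ of the product in \eqref{eqn:K} is the
probability that $G_{t,s}^{-1}P\in\Q_r$ for $t\le s\le k+1$. Thus \eqref{eqn:K}
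holds if and only if each of the countably many events
\[
\mathscr A(t,P)=\{G_{t,s}^{-1}P\in\Q_r\text{ for all }s\ge t\},
\qquad r\text{ critical},\ P\in\Q_r,\ t\ge0,
\]
has probability zero.

Let the model be ergodic. Its expected model is ergodic by
Lemma~\ref{lem:basic}. On $\mathscr A(t,P)$, the image of every $G_{t,s}$ meets
all $r$ blocks of $P$, so $|R_t|\ge2$. By Lemma~\ref{lem:rank}, this has
probability zero.

Conversely, let the expected model be ergodic and the model not ergodic, so that
$\rho\ge2$. Take a realization and a time $t$ for which the conclusion of
Theorem~\ref{thm:equi} holds. For large $k$, let $P(k)$ be the partition given
there. It satisfies $P(k+1)=F_k^{-1}P(k)$. Any limit point $v$ of $\{\pi(k)\}$
is approached along a subsequence on which $P(k)$ is constant, and this constant
is a $\rho$-equipartition of $v$. So $\rho$ is critical. Similarly, if a
partition occurs infinitely often among the $P(k)$, then it occurs along a
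subsequence on which $\pi(k)$ converges, so it belongs to $\Q_\rho$. Hence
$P(k)\in\Q_\rho$ for all large $k$. The union of the events $\mathscr A(s,P)$
over $s\ge0$ and $P\in\Q_\rho$ therefore has probability one, and \eqref{eqn:K}
fails.
\end{proof}

When no $r$ is critical, condition \eqref{eqn:K} is empty. This gives the
following result.

\begin{corollary}\label{cor:noequi}
Suppose that some limit point of an absolute probability sequence of an
independent model has no equipartition. Then the model is ergodic if and only if
its expected model is ergodic. In particular, this applies when
$\limsup_k\max_i\pi_i(k)>\frac12$.
\end{corollary}

\subsection{Convergence Rate}

For a steady state with no equipartition, Corollary~\ref{cor:noequi} has a
quantitative form. The expected disagreement decays geometrically on the time
scale on which the expected model mixes, with a constant depending only on
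$\pi$.

\begin{theorem}\label{thm:rate}
Let $\pi$ be a stochastic vector with no equipartition. Let $\delta\in(0,1]$ be
the minimum of $1-r\min_a\pi_{P_a}$ over all partitions $\{P_1,\ldots,P_r\}$ of
$[m]$ with $r\ge2$. Suppose that an independent model and times $t_0<t_1<\cdots$
satisfy
\[
[\bar\Phi(t_{q+1},t_q)\1_S]_i\le\pi_S+\frac{\delta}{2m}
\qquad\text{for all $i$, $S$ and $q$}.
\]
Then there is an integer $N\le(14/\delta)^{m-1}$ such that
$\EXP{d(\Phi(t_{qN},t_0)x)}\le2^{-q}d(x)$ for all $q$ and $x$.
\end{theorem}

\begin{proof}
Call the intervals $[t_q,t_{q+1})$ windows. Set $N_m=0$ and
$N_{r-1}=\lceil6/\delta\rceil(2N_r+1)$. We claim that the composition of the
maps $F_k$ over any $N_r$ consecutive windows takes at most $r$ values with
probability at least $\frac12$. This is clear for $r=m$. Assume it for some
$r\ge2$.

Write the composition over $2N_r+1$ consecutive windows as $G\circ H\circ G'$,
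where $H$ comes from the middle window. The three maps are independent. With
probability at least $\frac14$, both $G$ and $G'$ take at most $r$ values.
Condition on such $G$ and $G'$. If $G$ takes fewer than $r$ values, so does the
composition. Otherwise, $G$ has a nonempty fiber $S$ with $r\pi_S\le1-\delta$.
The probability that $H$ sends some value of $G'$ into $S$ is at most
$r(\pi_S+\delta/(2m))\le1-\delta/2$. When this does not happen, the composition
misses a value of $G$.

So the composition over $2N_r+1$ windows takes fewer than $r$ values with
probability at least $\delta/8$. Since
$(1-\delta/8)^{\lceil6/\delta\rceil}\le\exp(-3/4)<\frac12$, the claim follows
for $r-1$. Also $N_{r-1}+1\le(14/\delta)(N_r+1)$, so $N=N_1$ obeys the stated
bound. The map $G_{t_0,t_{qN}}$ is nonconstant with probability at most
$2^{-q}$, and \eqref{eqn:couple} completes the proof.
\end{proof}

\section{Model with Infinite Flow and Partial Feedback}\label{sec:flow}

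We turn to models in class $\Ps$. The lower bound on $\pi(k)$ lets us convert
statements about weights into statements about flows.

\subsection{Preliminary Result}

\begin{lemma}\label{lem:mart}
Consider an independent model in class $\Ps$. Almost surely, for every $t$ and
$S\subseteq[m]$, the sets $S(k)=G_{t,k}^{-1}(S)$, $k\ge t$, have the following
properties.
\begin{enumerate}
\item[(i)] The weights $\pi_{S(k)}(k)$ converge.
\item[(ii)] $\sum_{k\ge t}W_{S(k+1),S(k)}(k)<\infty$.
\item[(iii)] If the model has weak feedback at $i$, then the indicator of
$\{i\in S(k)\}$ is eventually constant.
\end{enumerate}
\end{lemma}

\begin{proof}
There are countably many pairs $(t,S)$, so we may fix one. Let
\[
M_k=\pi_{S(k)}(k),\qquad y(k)=W(k)\1_{S(k)},\qquad
D_k=\sum_{\ell=1}^my_\ell(k)\bigl(1-y_\ell(k)\bigr).
\]
We have $S(k+1)=F_k^{-1}(S(k))$. So, given $\G_k$ and $W(k)$, the entries of
$\1_{S(k+1)}$ are independent Bernoulli variables with means $y_\ell(k)$. As
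$W(k)$ is independent of $\G_k$,
\[
\EXP{M_{k+1}\mid\G_k}=\pi(k+1)^T\bar W(k)\1_{S(k)}=M_k .
\]
Thus $\{M_k\}$ is a martingale with values in $[0,1]$, which proves (i).

A second moment is at least the corresponding variance, so
\[
\EXP{(M_{k+1}-M_k)^2\mid\G_k,W(k)}
\ge\sum_{\ell=1}^m\pi_\ell(k+1)^2\,y_\ell(k)\bigl(1-y_\ell(k)\bigr)
\ge(p^*)^2D_k .
\]
Martingale increments are orthogonal, and therefore
\begin{equation}\label{eqn:energy}
\sum_{k\ge t}\EXP{D_k}\le(p^*)^{-2}.
\end{equation}
By \eqref{eqn:flow}, $W_{S(k+1),S(k)}(k)=\|y(k)-\1_{S(k+1)}\|_1$. Its
conditional expectation given $\G_k$ and $W(k)$ is $2D_k$. Hence
\eqref{eqn:energy} proves (ii).

For (iii), let $O(k)$ be whichever of $S(k)$ and its complement does not contain
$i$. The indicator changes at step $k$ exactly when $F_k(i)\in O(k)$. Since the
rows of $W(k)$ sum to one,
\[
D_k=\sum_{a\in S(k),\,b\notin S(k)}W^a(k)^TW^b(k)
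\ge\sum_{j\in O(k)}W^i(k)^TW^j(k).
\]
The set $O(k)$ is $\G_k$-measurable, so weak feedback at $i$ gives
\[
\prob(F_k(i)\in O(k)\mid\G_k)=\sum_{j\in O(k)}\bar W_{ij}(k)
\le\frac1\gamma\,\EXP{D_k\mid\G_k}.
\]
By \eqref{eqn:energy}, the expected number of changes is finite.
\end{proof}

\subsection{Conditions for Ergodicity in Class $\Ps$}

We give three results, for feedback at no agent, at one agent, and on a set of
agents.

\begin{theorem}\label{thm:jet}
An independent model in class $\Ps$ is ergodic if and only if it has infinite
jet-flow.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:basic}(i). If the model is not ergodic, then
$\rho\ge2$, so a.s.\ $|R_t|\ge2$ for some $t$. For $j\in R_t$, the sets
$S(k)=G_{t,k}^{-1}(j)$ are nontrivial for all $k\ge t$. Their total flow is
finite by Lemma~\ref{lem:mart}(ii). Setting $S(k)=\{j\}$ for $k<t$, we see that
infinite jet-flow fails a.s.
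\end{proof}

\begin{theorem}\label{thm:one}
Let an independent model in class $\Ps$ have weak feedback at some agent. Then
the model is ergodic if and only if its expected model is ergodic.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:basic}(ii). Let the expected model be ergodic, and
let $i$ be an agent with weak feedback. Fix $t$ and $j$, and let
$S(k)=G_{t,k}^{-1}(j)$. By Lemma~\ref{lem:mart}(iii), the indicator of
$\{i\in S(n)\}$ converges a.s.\ to some $Z\in\{0,1\}$. For $n\ge k$, we have
$i\in S(n)$ exactly when $G_{k,n}(i)\in S(k)$. Bounded convergence and
Lemma~\ref{lem:basic}(iii) give
\[
\EXP{Z\mid\G_k}=\lim_{n\to\infty}[\bar\Phi(n,k)\1_{S(k)}]_i=\pi_{S(k)}(k).
\]
By L\'evy's 0-1 law, $\pi_{S(k)}(k)\to Z$ a.s. So, almost surely, this limit is
$0$ or $1$ for all $t$ and $j$. By Theorem~\ref{thm:equi}, it equals $1/\rho$ for
some $t$ and $j$. Hence $\rho=1$, and Lemma~\ref{lem:rank} applies.
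\end{proof}

Following \cite{TN12a}, the \emph{infinite flow graph} has vertex set $[m]$ and
joins $i\ne j$ when $\sum_k(\bar W_{ij}(k)+\bar W_{ji}(k))=\infty$. Statement (c)
says that this graph is connected.

\begin{theorem}\label{thm:static}
Let an independent model in class $\Ps$ have weak feedback at each agent of a set
$L\subseteq[m]$. Suppose that
\begin{equation}\label{eqn:sep}
\liminf_{k\to\infty}|\pi_T(k+1)-\pi_S(k)|>0
\qquad\text{whenever $S\ne T$ and $S\cap L=T\cap L$}.
\end{equation}
Then, for each $t$, the product $\Phi(k,t)$ converges a.s., and the rows of the
limit agree within each component of the infinite flow graph. Moreover, (a)--(d)
are equivalent.
\end{theorem}

\begin{proof}
Fix $t$ and $S$, and let $S(k)=G_{t,k}^{-1}(S)$. By Lemma~\ref{lem:mart}, almost
surely $S(k)\cap L$ is eventually constant and
$\pi_{S(k+1)}(k+1)-\pi_{S(k)}(k)\to0$. There are only finitely many pairs of
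sets, so \eqref{eqn:sep} forces $S(k+1)=S(k)$ for all large $k$. Let $S^*$ be the
final set. By Lemma~\ref{lem:mart}(ii), $\sum_kW_{S^*,S^*}(k)<\infty$ a.s. By
Lemma~\ref{lem:basic}(iv), every edge $\{i,j\}$ of the graph satisfies
$\sum_k(W_{ij}(k)+W_{ji}(k))=\infty$ a.s. So $S^*$ is a.s.\ a union of
components. By \eqref{eqn:dual} and conditional bounded convergence,
\[
\Phi(k,t)\1_S=\EXP{\1_{S(k)}\mid\W}\longrightarrow\EXP{\1_{S^*}\mid\W}
\qquad\text{a.s.},
\]
and the limit is constant on each component. Taking singletons for $S$ proves the
first assertion. In particular, (c) implies (a). The remaining implications are
in Lemma~\ref{lem:basic}.
\end{proof}

For $L=[m]$, condition \eqref{eqn:sep} is empty. We then recover the infinite
flow theorem and, for independent chains, the convergence result of
\cite[Theorem~4]{TN14}.

\subsection{Obstructions to Ergodicity}

The next two lemmas supply the three counterexamples needed for the converse
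statements.

\begin{lemma}\label{lem:swap}
Let $\pi>0$, and let two distinct subsets of $\bar L$ have the same weight. Then
$\M(\pi,L)$ contains a deterministic chain that has infinite flow and is not
ergodic.
\end{lemma}

\begin{proof}
After deleting common elements, we have disjoint sets $S,T\subseteq\bar L$ with
$\pi_S=\pi_T$. Both are nonempty because $\pi>0$. Define $B\in\bS^m$ by
\[
B_{ij}=\begin{cases}
\pi_j/\pi_S&\text{if $i\in T$ and $j\in S$},\\
\pi_j/\pi_{\bar S}&\text{if $i\notin T$ and $j\notin S$},\\
0&\text{otherwise}.
\end{cases}
\]
Then $\pi^TB=\pi^T$ and $B\1_S=\1_T$. For $i\in L$ we have $B_{ii}\ge\pi_i$, so
$(B^i)^TB^j\ge\pi_iB_{ij}$. Define $B'$ in the same way with $S$ and $T$
exchanged. The chain $B,B',B,B',\ldots$ lies in $\M(\pi,L)$. It is not ergodic,
since the trajectory from $\1_S$ alternates between $\1_S$ and $\1_T$. It has
infinite flow, since $B_{ij}>0$ for all $i\in S$ and $j\notin S$, which makes the
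infinite flow graph connected.
\end{proof}

The random matrices $U_P$ and $U_Q$ in the next proof are related to the
non-synchronizing automata of \cite{GP15} and to \cite[Example~3.10]{GH25}. The
point of part (ii) is that ergodicity can depend on two rare events occurring at
consecutive times.

\begin{lemma}\label{lem:two}
Let $\pi>0$, and let $P$ and $Q$ be $r$-equipartitions of $\pi$, possibly equal.
\begin{enumerate}
\item[(i)] $\M(\pi,\emptyset)$ contains a non-ergodic model with
$\bar W(k)=e\pi^T$ for all $k$.
\item[(ii)] If $P\ne Q$, then $\M(\pi,\emptyset)$ has no series criterion.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $r\times r$ matrix $C_{ab}=r\,\pi_{P_a\cap Q_b}$ is doubly stochastic. By
Birkhoff's theorem, there is a random permutation $\sigma$ with
$\prob(\sigma(a)=b)=C_{ab}$. Given $\sigma$, choose one agent from each set
$P_a\cap Q_{\sigma(a)}$, with probabilities proportional to $\pi$. The set $Y$ of
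chosen agents meets every block of $P$ and every block of $Q$ exactly once, and
$\prob(i\in Y)=r\pi_i$. List $Y$ in uniformly random order as
$\tau_1,\ldots,\tau_r$, so that each $\tau_a$ has law $\pi$. Let
\[
U_P=\sum_{a=1}^r\1_{P_a}e_{\tau_a}^T,\qquad
U_Q=\sum_{a=1}^r\1_{Q_a}e_{\tau_a}^T .
\]
Both are random stochastic matrices with expectation $e\pi^T$. Every realization
of either matrix maps the set
\[
\mathcal B=\{\1_{P_1},\ldots,\1_{P_r},\1_{Q_1},\ldots,\1_{Q_r}\}
\]
into itself, and $d=1$ on $\mathcal B$. So independent copies of $U_P$ form a
non-ergodic model.

(ii) Let $J_{ij}=r\pi_j$ if $i$ and $j$ lie in the same block of $P$, and
$J_{ij}=0$ otherwise. Then
\[
J\in\bS^m,\qquad\pi^TJ=\pi^T,\qquad JU_P=U_P,\qquad
J\1_{Q_b}=\sum_{a=1}^rC_{ab}\1_{P_a}.
\]
Given numbers $p_n\in[0,1]$, define an independent model in $\M(\pi,\emptyset)$
as follows. The matrix $W(2n)$ is a copy of $U_Q$ with probability $p_n$, and a
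copy of $U_P$ otherwise. The matrix $W(2n+1)$ is $J$ with probability $p_n$, and
$I$ otherwise. We claim that
\begin{equation}\label{eqn:square}
\text{this model is ergodic if and only if }\sum_{n=0}^\infty p_n^2=\infty .
\end{equation}

Suppose that the sum is finite. By the Borel--Cantelli lemma, a.s.\ the choice
$U_Q$ is followed by the choice $J$ only finitely often. Since $JU_P=U_P$, the
product $W(2n+1)W(2n)$ maps $\mathcal B$ into itself for all large $n$. So the
model is not ergodic.

Suppose that the sum is infinite. We use the function
$V(x)=\sum_i\pi_i(x_i-\pi^Tx)^2$ from \cite{TN11}. For any random stochastic
matrix $U$ with $\pi^T\EXP U=\pi^T$, convexity gives
\begin{equation}\label{eqn:V}
\EXP{V(Ux)}\le\EXP{\sum_i\pi_i([Ux]_i-\pi^Tx)^2}
\le\EXP{\sum_{i,j}\pi_iU_{ij}(x_j-\pi^Tx)^2}=V(x).
\end{equation}
Define $z\in\mathbb R^r$ by $z_a=x_{\tau_a}-\frac1r\sum_bx_{\tau_b}$. All blocks
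have weight $1/r$ and $C$ is doubly stochastic, so
\[
V(U_Qx)=\frac1r\|z\|^2,\qquad V(JU_Qx)=\frac1r\|Cz\|^2 .
\]
Given $Y$, the vector $z$ is a uniformly random rearrangement of a fixed vector
with sum zero. Hence
$\EXP{zz^T\mid Y}=\frac{\|z\|^2}{r-1}\left(I-\frac1ree^T\right)$, and
\[
\EXP{\|Cz\|^2\mid Y}=\theta\,\|z\|^2,\qquad
\theta=\frac{\sum_{a,b}C_{ab}^2-1}{r-1}.
\]
As $\pi>0$, the equality $C_{ab}=1$ forces $P_a=Q_b$. Since $P\ne Q$, the matrix
$C$ is not a permutation matrix, so $\sum_{a,b}C_{ab}^2<r$ and $\theta<1$. By
\eqref{eqn:V} applied to $U_Q$, we get $\EXP{V(JU_Qx)}\le\theta V(x)$. Applying
\eqref{eqn:V} to the other three pairs of choices, we obtain
\[
\EXP{V(W(2n+1)W(2n)x)}\le\bigl(1-(1-\theta)p_n^2\bigr)V(x).
\]
With independence and \eqref{eqn:V}, this gives $\EXP{V(\Phi(k,t)x)}\to0$ for all
$t$ and $x$. Now $V(x)\ge\frac14d(x)^2\min_i\pi_i$, and $d(\Phi(k,t)x)$ is
nonincreasing in $k$. So $d(\Phi(k,t)x)\to0$ a.s., which proves
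\eqref{eqn:square}.

Finally, assume that a series criterion exists. For a test $\{c_k\}$ and the
model above,
\[
\sum_k\EXP{c_k(W(k))}=\sum_n\bigl((1-p_n)\alpha_n+p_n\beta_n\bigr),
\]
where $\alpha_n=\EXP{c_{2n}(U_P)}+c_{2n+1}(I)$ and
$\beta_n=\EXP{c_{2n}(U_Q)}+c_{2n+1}(J)$ do not depend on $\{p_n\}$. The model
with $p_n=1/(n+2)$ is not ergodic. So some test in the family has
$\sum_n\alpha_n<\infty$ and $\sum_n\beta_n/(n+2)<\infty$. Then
$\liminf_n\beta_n=0$, and there is an infinite set $\mathcal N$ with
$\sum_{n\in\mathcal N}\beta_n<\infty$. Take $p_n=1$ on $\mathcal N$ and $p_n=0$
elsewhere. This model is ergodic by \eqref{eqn:square}, yet the same test has a
finite sum. This is a contradiction.
\end{proof}

\subsection{Necessary and Sufficient Feedback}

We can now state the central result. For a partition $P=\{P_1,\ldots,P_r\}$ and
$A\in\bS^m$, let
\[
\Lambda_P(A)=\min_\sigma\sum_{a=1}^rA_{P_{\sigma(a)},P_a},
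\]
where the minimum is over permutations. This quantity vanishes exactly when $A$
permutes the indicator vectors of the blocks.

\begin{theorem}\label{thm:main} (Sharp Infinite Flow Theorem)
Let $\pi>0$ be a stochastic vector, and let $L\subseteq[m]$.
\begin{enumerate}
\item[(I)] Statements (a), (b), (c) and (d) are equivalent for every model in
$\M(\pi,L)$ if and only if distinct subsets of $\bar L$ have distinct weights.
\item[(II)] Statements (a) and (d) are equivalent for every model in $\M(\pi,L)$
if and only if $L\ne\emptyset$ or $\pi$ has no equipartition. They are then also
equivalent to infinite jet-flow of the model, and to infinite jet-flow of the
expected model.
\item[(III)] The class $\M(\pi,L)$ has a series criterion if and only if
$L\ne\emptyset$ or $\pi$ has at most one $r$-equipartition for each $r\ge2$.
Under the latter condition, a model in the class is ergodic if and only if its
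expected model has infinite jet-flow and
\begin{equation}\label{eqn:Lambda}
\sum_{k=0}^\infty\EXP{\Lambda_P(W(k))}=\infty
\qquad\text{for every equipartition $P$ of $\pi$}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Every model in $\M(\pi,L)$ is in class $\Ps$ with $\pi(k)=\pi$, and so is its
expected model. By Theorem~\ref{thm:jet}, each of the two is ergodic exactly when
it has infinite jet-flow.

(I) Let distinct subsets of $\bar L$ have distinct weights. If $S\ne T$ and
$S\cap L=T\cap L$, then $\pi_T-\pi_S=\pi_{T\setminus L}-\pi_{S\setminus L}\ne0$.
So \eqref{eqn:sep} holds, and Theorem~\ref{thm:static} applies. The converse is
Lemma~\ref{lem:swap}.

(II) If $L\ne\emptyset$, apply Theorem~\ref{thm:one}. If $\pi$ has no
equipartition, apply Corollary~\ref{cor:noequi}. The converse is
Lemma~\ref{lem:two}(i) with $Q=P$.

(III) If $L\ne\emptyset$, infinite jet-flow of the expected model is a series
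criterion by (II). If $L=\emptyset$ and $\pi$ has two distinct
$r$-equipartitions, there is no series criterion by Lemma~\ref{lem:two}(ii). It
remains to prove the stated criterion, which has the form of
Definition~\ref{def:series}, when there is at most one $r$-equipartition for each
$r$.

Let the model be ergodic. By Lemma~\ref{lem:basic}, its expected model has
infinite jet-flow. Suppose that the sum in \eqref{eqn:Lambda} is finite for some
$P$. Then $\sum_k\Lambda_P(W(k))<\infty$ a.s. Let $\sigma_k$ attain the minimum
in $\Lambda_P(W(k))$, and set $a_0=1$ and $a_{k+1}=\sigma_k(a_k)$. The nontrivial
sets $S(k)=P_{a_k}$ have finite total flow, contrary to
Lemma~\ref{lem:basic}(i). So \eqref{eqn:Lambda} holds.

Conversely, let the expected model have infinite jet-flow, so that it is ergodic.
Suppose that the model is not ergodic, so that $\rho\ge2$. For almost every
realization, take $t$ and the sets $S_j(k)$, $j\in R_t$, from
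Theorem~\ref{thm:equi}. There are only finitely many possible weights, so
$\pi_{S_j(k)}=1/\rho$ for all large $k$. Thus $\pi$ has a $\rho$-equipartition
$P$. By uniqueness, the sets $S_j(k)$ are the blocks of $P$, in some order, for
all large $k$. For these $k$,
\[
\Lambda_P(W(k))\le\sum_{j\in R_t}W_{S_j(k+1),S_j(k)}(k).
\]
By Lemma~\ref{lem:mart}(ii), $\sum_k\Lambda_P(W(k))<\infty$ a.s. The partition
$P$ is deterministic, so the terms of this series are independent, and they are
bounded by $m^2$. By Lemma~\ref{lem:basic}(iv), condition \eqref{eqn:Lambda}
fails.
\end{proof}

In the case excluded by (III), Theorems~\ref{thm:general} and~\ref{thm:jet} still
characterize ergodicity exactly. Part (III) shows that no family of tests can
then replace these characterizations.

The vectors $\pi$ with two equal subset sums lie in finitely many hyperplanes,
none of which contains the simplex. So part (I) with $L=\emptyset$ has the
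following consequence.

\begin{corollary}\label{cor:generic}
For Lebesgue-almost every stochastic vector $\pi>0$, statements (a)--(d) are
equivalent for all independent models with common steady state $\pi$ in
expectation. One such vector is $\pi_i=2^{i-1}/(2^m-1)$.
\end{corollary}

We close with two applications.

\medskip
\noindent\textit{Models Doubly Stochastic in Expectation}.\quad
Here $\pi=\frac1me$. By (I), the infinite flow theorem holds on $\M(\pi,L)$
exactly when $|L|\ge m-1$. By (II), ergodicity reduces to that of the expected
model exactly when $|L|\ge1$. Now let $L=\emptyset$. If $m=rs$ with $r,s\ge2$,
there are several $r$-equipartitions. If $m$ is prime, the only equipartition
consists of singletons, and $\Lambda_P$ is the entrywise $\ell_1$ distance to the
set of permutation matrices. Part (III) therefore reads as follows.

\begin{corollary}
The class of independent models that are doubly stochastic in expectation has a
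series criterion if and only if $m$ is prime. For prime $m$, such a model is
ergodic if and only if its expected model is ergodic and
\[
\sum_{k=0}^\infty\EXP{\min_{\Pi}\sum_{i,j}|W_{ij}(k)-\Pi_{ij}|}=\infty,
\]
where $\Pi$ runs over the permutation matrices.
\end{corollary}

\noindent\textit{Copying Dynamics}.\quad
Suppose that, at each step, every agent adopts the value of one agent, so that
$W(k)$ has entries in $\{0,1\}$. The steps are independent, but the choices
within a step may be correlated in any way. Distinct columns of $W(k)$ are
orthogonal, so an agent has weak feedback only if it a.s.\ never adopts the value
of another agent. Also, a realization containing a matrix that is not a
permutation has a zero column, so it is not a deterministic chain in $\Ps$. Apart
from degenerate cases, then, the sufficient conditions of \cite{TN11,TN14,BM16}
do not apply.

For these models, ergodicity means agreement in finite time from every initial
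time and state. If there is a common steady state in expectation with distinct
subset sums, then by (I) this happens exactly when the expected model has
infinite flow. As another example, let each agent copy a uniformly chosen
neighbor in a fixed connected non-bipartite graph, with a joint law that varies
arbitrarily in time. The expected model is ergodic, and $\pi$ is proportional to
the degrees. By (II), the agents agree a.s.\ whenever the degrees cannot be split
into two or more groups of equal sum. This is the case for the wheel with degrees
$3,3,3,3,4$.

\section{Conclusion}\label{sec:conclusion}

For independent models with a positive common steady state in expectation, we
have found the exact conditions, on the steady state and on the set of agents
with weak feedback, under which ergodicity is characterized by infinite flow, by
ergodicity of the expected model, or by any series criterion. For almost every
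steady state, the infinite flow theorem needs no feedback. The equipartition
theorem also gives an exact criterion for all independent models. We do not claim
that condition \eqref{eqn:sep} is necessary for time-varying $\pi(k)$, or that
the exponential constant in Theorem~\ref{thm:rate} is optimal.

\end{document}
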